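# A short proof of the Tunçel–Wolkowicz existence and uniqueness condition for search directions in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Primal–dual interior-point methods for Semidefinite Programming (SDP) obtain a search direction from a symmetrized Newton system, which can be singular even at positive definite iterates $X,S$. Tunçel and Wolkowicz proved that, for linearly independent constraints, the AHO direction and all other Monteiro–Zhang directions are well-defined if $S^{1/2}XS^{1/2}$ has condition number at most $9$.

We give a short proof of this theorem at full strength, using only the spectral theorem and the trace. In terms of the sum and the difference of the scaled primal and dual steps, the theorem reduces to one scalar inequality. The same formula shows that $9$ is best possible for matrices of order $n\ge3$ and any fixed symmetrization matrix, in particular for the AHO direction. For $n=2$ the best constant is $7+4\sqrt3$.

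*AMS classification:* 90C22; 90C51; 15A24

*Keywords:* Semidefinite programming; AHO direction; Monteiro–Zhang family; Existence and uniqueness; Sharp constants

## 1. Introduction

In SDP, the linearized complementarity equation is usually symmetrized to produce a square Newton system. The plainest symmetrization gives the Alizadeh–Haeberly–Overton (AHO) direction [1]. Applying a similarity first gives the Monteiro–Zhang family [7]. Some members of this family, e.g. the Nesterov–Todd (NT) direction [8], are defined at all positive definite pairs $X,S$. The AHO direction is not [11].

Two types of sufficient conditions involve $X,S$ alone. The first is a semidefiniteness condition of Shida, Shindoh and Kojima [10] (SSK type). The second is a centrality condition of Monteiro and Zanjácomo [6] (MZ type), improved by Monteiro and Todd [5]. Centrality conditions remain in use, see e.g. [3]. Tunçel and Wolkowicz [13] strengthened both types. Our subject is their main result, the condition number bound $9$ of [13, Theorem 3.11 and Section 5]. Theirs is the only earlier proof of this bound that we know.

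We keep two ingredients of that proof: the trace of the square of a skew-symmetric matrix, and the NT scaling, which we use in diagonal form as in [11]. We then pass to the sum and the difference of the scaled steps. This removes the need for the Lagrange multiplier, the symmetric Kronecker products and their spectral theory, the block matrix and the Schur complement.

The individual devices are not new. That the sum and the difference of orthogonal steps have equal norms is a standard tool in complexity analysis, e.g. [2,9]. The symmetric and skew-symmetric parts of a matrix similar to a skew-symmetric one are compared by Monteiro [4]; see also [5]. Our observation is that, under the NT scaling, the symmetric part depends only on the sum and the skew-symmetric part only on the difference.

Section 1.1 fixes notation and states the results. Section 2 and Section 3.1 contain the entire proof of the main theorem. The remainder is supplementary: Section 3.2 treats the SSK type condition of [13], and Section 4 determines the best constants.

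### 1.1. Preliminaries; statement of results

#### 1.1.1. Notation

We write $\mathcal M^n$ for the real $n\times n$ matrices and $\mathcal S^n$ for the symmetric ones. The inner product is $\langle Y,Z\rangle:=\operatorname{trace}Y^TZ$, with norm $\|\cdot\|_F$; the operator norm is $\|\cdot\|$. For positive definite $X,S$ (written $X,S\succ0$), let $\gamma(X,S)$ be the condition number of $S^{1/2}XS^{1/2}$, i.e. the ratio of the extreme eigenvalues of $XS$.

The primal and dual programs are

$$
\text{(P)}\quad\min\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\},\qquad
\text{(D)}\quad\max\{b^Ty:\mathcal A^*y+S=C,\ S\succeq0\}.
$$

As in [13], the linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$ is always assumed to be onto. For nonsingular $P\in\mathcal M^n$, put $H_P(M):=PMP^{-1}+(PMP^{-1})^T$. Given a target value $\tau$ of the barrier parameter, the Monteiro–Zhang system for $(\Delta X,\Delta y,\Delta S)\in\mathcal S^n\times\mathbb R^m\times\mathcal S^n$ is

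$$
\begin{aligned}
\mathcal A^*\Delta y+\Delta S&=C-\mathcal A^*y-S,\\
\mathcal A\,\Delta X&=b-\mathcal AX,\\
H_P(X\,\Delta S+\Delta X\,S)&=H_P(\tau I-XS).
\end{aligned}\tag{1.1}
$$

The direction is *well-defined* if (1.1) has exactly one solution. The AHO direction is the case $P=I$.

#### 1.1.2. Centrality conditions

For $X,S\succ0$ and $0\le\alpha<1$, the MZ type condition reads

$$
\|S^{1/2}XS^{1/2}-\nu I\|\le\alpha\nu\quad\text{for some }\nu>0. \tag{1.2}
$$

It says that the eigenvalues of $S^{1/2}XS^{1/2}$ fit into some interval $[(1-\alpha)\nu,(1+\alpha)\nu]$. Hence it is equivalent to

$$
\gamma(X,S)\le\frac{1+\alpha}{1-\alpha}. \tag{1.3}
$$

Sufficiency was proved for $\alpha=\frac12$ in [6], for $\alpha<1/\sqrt2$ in [5], and for $\alpha=\frac45$, i.e. $\gamma\le9$, in [13]. Theorem 3.1 below is this last result, including the endpoint and every $P$. It contains the bound $\alpha<\sqrt3-1$ of [13, Theorem 3.18].

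In the other direction, for AHO the constant $\alpha$ cannot exceed $0.9837$ (Tseng [12], as reported in [13]). This was lowered to $0.9193$, or $\gamma\approx23.79$, by a numerical example [13, Example 1.5]. Theorems 4.1 and 4.2 close the gap: for each fixed $P$, the best value of $\alpha$ is $\frac45$ when $n\ge3$ and $\sqrt3/2$ when $n=2$.

#### 1.1.3. A comparison example

**Example 1.1.** Let $n=3$, $m=1$, and

$$
X=\begin{pmatrix}18&0&20\\0&2&0\\20&0&23\end{pmatrix},\qquad
S=\begin{pmatrix}18&0&-20\\0&2&0\\-20&0&23\end{pmatrix},
$$

$$
\Delta X=\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix},\qquad
\Delta S=\begin{pmatrix}0&1&0\\1&0&-1\\0&-1&0\end{pmatrix}.
$$

Then $X,S\succ0$ and $\langle\Delta X,\Delta S\rangle=0$. Moreover, $X\,\Delta S+\Delta X\,S=e_2e_3^T-e_3e_2^T$, where the $e_i$ are the unit vectors. With $\mathcal AZ:=\langle\Delta S,Z\rangle$, the triple $(\Delta X,-1,\Delta S)$ lies in the kernel of the AHO system. The eigenvalues of $XS$ are $4,4,49$, so the AHO direction already fails at $\gamma=12.25$.

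## 2. Linear algebra results

### 2.1. The homogeneous system

System (1.1) is square, so it has a unique solution if and only if its homogeneous version has only the zero solution. Write

$$
M:=X\,\Delta S+\Delta X\,S .
$$

A homogeneous solution has $\Delta X$ in the nullspace of $\mathcal A$, $\Delta S$ in the range of $\mathcal A^*$, and $H_P(M)=0$. Therefore

$$
\langle\Delta X,\Delta S\rangle=0\qquad\text{and}\qquad PMP^{-1}\text{ is skew-symmetric}. \tag{2.1}
$$

Since $\mathcal A^*$ is one–one, $\Delta S=0$ forces $\Delta y=0$. Thus the direction is well-defined whenever (2.1) implies $\Delta X=\Delta S=0$.

### 2.2. Sum and difference of the scaled steps

Let $X,S\succ0$. By the spectral theorem, $S^{1/2}XS^{1/2}=QV^2Q^T$ with $Q$ orthogonal and $V=\operatorname{Diag}(v_1,\dots,v_n)\succ0$. With $G:=S^{-1/2}QV^{1/2}$ we have

$$
X=GVG^T,\qquad S=G^{-T}VG^{-1},\qquad\gamma(X,S)=(v_{\max}/v_{\min})^2. \tag{2.2}
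$$

Given $\Delta X,\Delta S\in\mathcal S^n$, let $E,F\in\mathcal S^n$ be half the sum and half the difference of $G^{-1}\Delta X\,G^{-T}$ and $G^T\Delta S\,G$, i.e.

$$
\Delta X=G(E+F)G^T,\qquad\Delta S=G^{-T}(E-F)G^{-1}. \tag{2.3}
$$

**Lemma 2.1.** *If (2.2) and (2.3) hold, then*

$$
\langle\Delta X,\Delta S\rangle=\|E\|_F^2-\|F\|_F^2, \tag{2.4}
$$

$$
G^{-1}MG=(VE+EV)+(FV-VF), \tag{2.5}
$$

$$
\operatorname{trace}M^2=\sum_{i,j}(v_i+v_j)^2E_{ij}^2-\sum_{i,j}(v_i-v_j)^2F_{ij}^2. \tag{2.6}
$$

**Proof.** Substitution gives $\langle\Delta X,\Delta S\rangle=\langle E+F,E-F\rangle$ and $G^{-1}MG=V(E-F)+(E+F)V$. These are (2.4) and (2.5). In (2.5) the first term is symmetric and the second is skew-symmetric. Hence $\operatorname{trace}M^2=\|VE+EV\|_F^2-\|FV-VF\|_F^2$, which is (2.6). □

## 3. Conditions for existence and uniqueness

### 3.1. The MZ type condition

**Theorem 3.1** (Tunçel–Wolkowicz [13, Theorem 3.11 and Section 5]). *Let $X,S\succ0$ satisfy $\gamma(X,S)\le9$ or, equivalently, (1.2) with $\alpha=\frac45$. Then (1.1) has a unique solution for every onto $\mathcal A$ and every nonsingular $P$.*

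**Proof.** By (2.2), the hypothesis says $v_{\max}\le3v_{\min}$, so

$$
|v_i-v_j|\le2v_{\min}\le v_i+v_j\qquad\text{for all }i,j.
$$

Suppose that (2.1) holds. Then $\|E\|_F=\|F\|_F$ by (2.4). The skew-symmetry of $PMP^{-1}$ and (2.6) give

$$
-\|PMP^{-1}\|_F^2=\operatorname{trace}M^2\ \ge\ 4v_{\min}^2\left(\|E\|_F^2-\|F\|_F^2\right)=0 .
$$

Thus $M=0$. The symmetric part of (2.5) has entries $(v_i+v_j)E_{ij}$, so $E=0$. Then $F=0$ as well, and $\Delta X=\Delta S=0$. □

**Remark 3.2.** The proof in [13] also shows that $\operatorname{trace}M^2\ge0$. It introduces a multiplier $\mu$ and represents the resulting quadratic form by a block matrix of symmetric Kronecker products [13, Lemma 2.4]. It then takes a Schur complement, diagonalizes it by [1, Lemma 7.2], and solves a system of inequalities for $\mu$. A separate weighted-norm computation leads from $M=0$ to $\Delta X=\Delta S=0$ [13, Lemma 3.4].

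None of these steps is needed above, because both forms (2.4) and (2.6) are already diagonal in the entries of $E,F$. Our inequality corresponds to the value $\mu=2v_{\min}^2$ there.

### 3.2. The SSK type condition

For completeness we also prove the other sufficient condition of [13] that is independent of $\mathcal A$. Here the only change is that a commutation relation replaces the expansion [13, (3.20)]; the last two paragraphs of the proof follow [13].

Let $L_X(Z):=XZ+ZX$, a self-adjoint operator on $\mathcal S^n$. For $A,B\in\mathcal S^n$, the Kronecker product $A\otimes B$ is the matrix of $Z\mapsto BZA$ on $\mathcal M^n$. The symmetric Kronecker product $A\overset{s}{\otimes}B$ is the matrix of $Z\mapsto\frac12(AZB+BZA)$ on $\mathcal S^n$. Let $T$ be the matrix of transposition on $\mathcal M^n$. All these matrices refer to the standard orthonormal bases.

**Theorem 3.3** ([13, Theorem 3.9]). *Let $X,S\in\mathcal S^n$ with $L_X$ invertible. Put $J:=XS+SX$ and*

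$$
K:=I\otimes J+J\otimes I+2X\otimes S+2S\otimes X .
$$

*The following are equivalent:*

(a) *$I\overset{s}{\otimes}J+2X\overset{s}{\otimes}S$ is definite;*

(b) *$L_X^{-1}L_S+L_SL_X^{-1}$ is definite;*

(c) *$L_SL_X+L_XL_S$ is definite;*

(d) *$2K+TK+KT$ is semidefinite of rank $n(n+1)/2$.*

*They hold if $K$ is definite, and they imply that the AHO direction is well-defined for every onto $\mathcal A$. The same is true with $X$ and $S$ interchanged.*

**Proof.** The matrix $K$ represents the self-adjoint operator

$$
\Phi(Z):=JZ+ZJ+2SZX+2XZS
$$

on $\mathcal M^n$, which commutes with transposition. Its restriction to $\mathcal S^n$ is the operator in (c), whose matrix is twice that in (a). So (a) and (c) are equivalent, and both hold if $K$ is definite. Since $TK=KT$, the matrix in (d) is $2K(I+T)$. It acts as $4\Phi$ on symmetric matrices and as $0$ on skew-symmetric ones, so (d) is equivalent to (c).

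Multiplying the operator in (b) by $L_X$ on both sides gives the operator in (c). Hence (b) and (c) are equivalent.

For $P=I$, (2.1) gives $\Delta S=-L_X^{-1}L_S\Delta X$ and thus $\langle\Delta X,L_X^{-1}L_S\Delta X\rangle=0$. By (b), $\Delta X=0$, and so $\Delta S=0$. Finally, (2.1) with $P=I$ is unchanged when $(X,\Delta X)$ and $(S,\Delta S)$ are interchanged. □

## 4. Best possible constants

Throughout this section $P$ is fixed in advance, as it is for AHO. The negative results do not concern rules, such as NT, that choose $P$ as a function of $X,S$.

Lemma 2.1 can be read backwards. Suppose that $V\succ0$ is diagonal, that $E,F\in\mathcal S^n$, and that $R\in\mathcal M^n$ is nonsingular. Put $N:=(VE+EV)+(FV-VF)$, and assume

$$
E\ne F,\qquad\|E\|_F=\|F\|_F,\qquad RNR^{-1}\text{ is skew-symmetric}. \tag{4.1}
$$

Set $G:=P^{-1}R$ and define $X,S,\Delta X,\Delta S$ by (2.2) and (2.3). The formula for $\gamma$ in (2.2) remains valid, since $XS=GV^2G^{-1}$. By Lemma 2.1, (2.1) holds, and $\Delta S\neq0$ because $E\ne F$.

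Now take $m=1$ and $\mathcal AZ:=\langle\Delta S,Z\rangle$. This map is onto, and $(\Delta X,-1,\Delta S)$ solves the homogeneous system. Hence (1.1) is singular. The choice $b:=\mathcal AX$, $C:=S$, $y:=0$ also makes the iterate strictly feasible.

### 4.1. Order at least three

The estimate in Theorem 3.1 is tight when $E$ is supported where $v_i=v_j=v_{\min}$, and $F$ where $|v_i-v_j|=2v_{\min}$. This suggests the following construction.

**Theorem 4.1.** *Let $n\ge3$, let $P$ be a fixed nonsingular matrix, and let $\kappa>9$. Then there is an SDP with $m=1$ and a strictly feasible iterate with $\gamma(X,S)=\kappa$ at which (1.1) is singular.*

**Proof.** First let $n=3$. Put $c:=\sqrt\kappa-1>2$ and $\omega:=\sqrt{c^2-4}>0$. Take

$$
V:=\operatorname{Diag}(1,1,\sqrt\kappa),\qquad E:=e_1e_2^T+e_2e_1^T,\qquad F:=e_2e_3^T+e_3e_2^T .
$$

The resulting $N$ and our choice of $R$ are

$$
N=\begin{pmatrix}0&2&0\\2&0&c\\0&-c&0\end{pmatrix},\qquad
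R:=\begin{pmatrix}c&0&2\\0&\omega&0\\2&0&c\end{pmatrix}.
$$

Then $\det R=\omega^3\ne0$ and

$$
RN=\begin{pmatrix}0&0&0\\2\omega&0&c\omega\\0&-\omega^2&0\end{pmatrix}
=\begin{pmatrix}0&0&0\\0&0&\omega\\0&-\omega&0\end{pmatrix}R .
$$

So (4.1) holds. For $n>3$, append an identity block to $V,R$ and a zero block to $E,F$. □

Up to positive scalar factors, Example 1.1 is the case $\kappa=49/4$, $P=I$.

### 4.2. Order two

**Theorem 4.2.** *Let $n=2$ and let $P$ be a fixed nonsingular matrix.*

1. *If $X,S\succ0$ and $\gamma(X,S)\le7+4\sqrt3$, then (1.1) has a unique solution for every onto $\mathcal A$.*
2. *For each $\kappa>7+4\sqrt3$, there is an SDP with $m=1$ and a strictly feasible iterate with $\gamma(X,S)=\kappa$ at which (1.1) is singular.*

**Proof.** Define

$$
f(t):=8t^2-(t-1)^2(1+t^2)=(t+1)^2(4t-t^2-1).
$$

For $t\ge1$, we have $f(t)\ge0$ if and only if $t\le2+\sqrt3$, i.e. $t^2\le7+4\sqrt3$.

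*Part 1.* Order the eigenvalues so that $V=v\operatorname{Diag}(1,t)$ with $v>0$ and $t=\sqrt{\gamma(X,S)}$. Suppose that (2.1) holds. Then $0=\operatorname{trace}M=2\operatorname{trace}VE$ by (2.5), so

$$
E=\begin{pmatrix}tp&q\\q&-p\end{pmatrix}\quad\text{for some }p,q\in\mathbb R .
$$

From (2.6) and $\|F\|_F=\|E\|_F$ we get

$$
\begin{aligned}
v^{-2}\operatorname{trace}M^2&\ge8t^2p^2+2(1+t)^2q^2-(t-1)^2\left[(1+t^2)p^2+2q^2\right]\\
&=f(t)p^2+8tq^2\ \ge\ 0 .
\end{aligned}
$$

As in the proof of Theorem 3.1, this gives $M=0$ and then $E=F=0$.

*Part 2.* Put $t:=\sqrt\kappa$ and

$$
V:=\operatorname{Diag}(1,t),\qquad E:=\operatorname{Diag}(t,-1),\qquad F:=\sqrt{\tfrac{1+t^2}{2}}\,(e_1e_2^T+e_2e_1^T).
$$

Then $E\ne F$, $\|E\|_F=\|F\|_F$, $\operatorname{trace}N=0$ and $\operatorname{trace}N^2=f(t)<0$. Hence the real $2\times2$ matrix $N$ has eigenvalues $\pm i\omega$ with $\omega>0$. It is therefore similar over $\mathbb R$ to $\omega(e_1e_2^T-e_2e_1^T)$, and (4.1) holds for some $R$. □
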